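# Dynamic Pricing at a Fixed Demand Curve: The Dimension of the Exceptions to Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parametric pricing model of Broder and Rusmevichientong when the unknown parameter $\mathbf z\in\mathbb R^n$, $n\ge2$, stays fixed as the horizon $T$ grows. We consider *regular* parameters, at which revenue has a nondegenerate interior maximum and the optimal price and optimal revenue vary independently. For every policy, the regular parameters with regret $o(\sqrt T)$ form a set of Hausdorff dimension at most $n-1/2$. For $0<\alpha<1/2$, the bound is $n-1+\alpha$ for regret $O(T^\alpha)$, and $n-1+2\alpha$ for regret at most $T^{\alpha+o(1)}$ along a sequence of horizons. All three bounds are attained in every family that has a regular parameter, including the usual logit, linear and exponential families. We also characterize the sets of regular parameters on which regret $O(T^\alpha)$ is possible. Finally, every policy has regret at least of order $\sqrt T$ at all large horizons on a set of dimension $n$, but this set of regular parameters can have Lebesgue measure zero.

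## 1. Introduction

A retailer who launches a product faces one demand curve. She does not know which one, but it does not change when she decides to stay in the market longer. Worst-case regret ignores this fact, because it selects the hardest curve anew for each horizon $T$.

Broder and Rusmevichientong (2012) showed that worst-case regret has order $\sqrt T$ for general smooth parametric families, and order $\log T$ for "well-separated" ones. Their well-separated examples arise from their two-parameter examples by fixing one coordinate. Each of these two-parameter families therefore contains a one-dimensional set of curves on which a single policy does far better than $\sqrt T$.

This raises two questions. How large can such a set be? And how much of the $\sqrt T$ lower bound survives when the curve is fixed? The second question is substantive: in the family used to prove that lower bound, any positive regret exponent can be achieved at every fixed curve (Remark 3.8).

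We answer both questions for regular parameters. In a two-parameter family, one policy can have regret $O(T^\alpha)$ on a set of dimension $1+\alpha$, and on no set of larger dimension. The interpolation stops at dimension $3/2$. Any set of larger dimension contains a curve with regret that is not $o(\sqrt T)$, even if the seller is told the set in advance.

The reason is that near-optimal prices reveal the optimal revenue to accuracy $T^{-1/2}$, while regret $o(\sqrt T)$ requires the optimal price to accuracy $o(T^{-1/4})$. A seller who explores little must infer the price from the revenue. Roughly, the price must then be a function of the revenue that is better than Hölder-$1/2$, and the graph of such a function has dimension at most $3/2$.

### 1.1 The Model

A problem class consists of a price interval $\mathcal P=[p_{\min},p_{\max}]\subset\mathbb R_+$, a compact convex set $\mathcal Z\subset\mathbb R^n$, and a demand function $d$. In period $t$ the seller offers $P_t\in\mathcal P$, and a sale occurs with conditional probability $d(P_t;\mathbf z)$. A policy $\psi$ chooses $P_t$ from the past sales and, possibly, an independent random seed. It does not take a horizon as input.

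Let $r(p;\mathbf z)=p\,d(p;\mathbf z)$ be the expected revenue, with maximizer $p^*(\mathbf z)$ and maximum $r^*(\mathbf z)$. Put $g(p;\mathbf z)=r^*(\mathbf z)-r(p;\mathbf z)$ and
$$\mathrm{Loss}(\mathbf z,T)=\sum_{t=1}^Tg(P_t;\mathbf z),\qquad \mathrm{Regret}(\mathbf z,T)=\mathbb E_{\mathbf z}[\mathrm{Loss}(\mathbf z,T)].$$
Both are nondecreasing in $T$.

Primes denote derivatives in $p$, gradients are in $\mathbf z$, and $\dim$ is Hausdorff dimension. Positive constants $c,C$ may change between occurrences. Constants in $O(\cdot)$ may depend on $\mathbf z$ unless we say otherwise.

### 1.2 Literature Review

Most lower bounds in parametric pricing are worst-case bounds. Besides Broder and Rusmevichientong (2012), examples are Keskin and Zeevi (2014) for linear demand and Chai et al. (2024) for contextual demand. Keskin and Zeevi also obtain logarithmic regret when demand at one price is known, which is another one-dimensional subfamily. Dai et al. (2026) give instance-dependent bounds through an "interval dimension." That quantity belongs to a single value distribution, whereas ours measures a set of distributions.

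The closest result is due to Kleinberg and Leighton (2003). For a special one-parameter family whose members share the same optimal revenue, they show that regret fails to be $o(\sqrt T)$ at almost every member. This is a measure-zero statement about infinitely many horizons. We determine the largest possible dimension of the exceptional set for general families, and we obtain fixed-parameter bounds at all large horizons. To our knowledge, neither was previously available.

In statistics, exceptional parameters are called points of superefficiency. That they form a null set goes back to Le Cam (1953); see also Rissanen (1984) and Barron and Hengartner (1998). Vovk (2009) proves countability in a univariate estimation setting. Fixed-distribution lower bounds for supervised learning appear in Antos and Lugosi (1998) and Bousquet et al. (2021).

Several of our ingredients are borrowed. Bounding information by regret is the idea behind the lower bounds of Kleinberg and Leighton and of Broder and Rusmevichientong. Counting disjoint success events follows Rissanen. Choosing the first plausible member of a countable list follows Cover (1973), and rounding an estimate to favored values is Hodges's device. Sections 4 and 5 are modeled on the theorems of Khintchine, Jarník and Besicovitch in Diophantine approximation (see Bugeaud, 2004).

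### 1.3 Contributions and Organization

Section 2 states the assumptions and defines regular parameters. For any class that has a regular parameter, and $0<\alpha<1/2$, we obtain the following exact values.

| Requirement on regret | Largest dimension of regular parameters at which one policy meets it | Theorems |
|---|---|---|
| $O(T^\alpha)$ | $n-1+\alpha$ | 3.1, 3.6 |
| $o(\sqrt T)$ | $n-1/2$ | 3.1, 3.6 |
| At most $T^{\alpha+o(1)}$ along a sequence of horizons | $n-1+2\alpha$ | 4.1, 4.3 |

The dimension bounds persist if the realized loss need only meet the requirement with positive probability. The policies attaining them have regret $O(\sqrt T)$ at every fixed parameter. Theorem 3.5 gives a necessary and sufficient separation condition for regret $O(T^\alpha)$.

Section 5 shows that a $\sqrt T$ lower bound holds at all large horizons on a set of full dimension. At almost every regular parameter, the lower bound $\sqrt T/(\log T)^\gamma$ holds for every policy if $\gamma>1$, and fails for some policy if $\gamma<1$.

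## 2. Assumptions and Examples

The first two assumptions are those of Broder and Rusmevichientong. We make explicit the first-order condition used in their Corollary 2.4.

**Assumption 1** (Basic Assumptions). The function $d$ is smooth on a neighborhood of $\mathcal P\times\mathcal Z$. On $\mathcal P\times\mathcal Z$ it is nonincreasing in $p$ and bounded away from $0$ and $1$. The maximizer $p^*(\mathbf z)$ is unique, is $L$-Lipschitz in $\mathbf z$, and satisfies $r'(p^*(\mathbf z);\mathbf z)=0$.

**Assumption 2** (Statistical Assumption). There is a finite vector $\bar{\mathbf p}$ of exploration prices whose purchase probabilities determine $\mathbf z$ and whose Fisher information matrix is uniformly positive definite on $\mathcal Z$.

**Definition 2.1** (Regular Parameters). An interior point $\mathbf z$ of $\mathcal Z$ is *regular* if $p^*(\mathbf z)$ is interior to $\mathcal P$, if $r''(p^*(\mathbf z);\mathbf z)<0$, and if $\nabla p^*(\mathbf z)$ and $\nabla r^*(\mathbf z)$ are linearly independent.

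By the implicit function theorem, the gradients exist and the set $\mathcal U$ of regular parameters is open.

**Assumption 3** (Regularity). The set $\mathcal U$ is nonempty. In particular, $n\ge2$.

These assumptions are in force unless stated otherwise.

**Example 2.2** (Logit, Linear and Exponential Demand). Examples 2.1–2.3 of Broder and Rusmevichientong have the form $d=\varphi(a+bp)$. Here $(a,b)$ is an invertible linear function of $\mathbf z$, and $\varphi$ is log-concave with $\dot\varphi>0$. With their parameter ranges, interior parameters have interior optimal prices. Since $(\log r)''\le-1/p^2$, the maximum is nondegenerate. At $p=p^*$,
$$\nabla r^*=p\nabla d,\qquad \nabla p^*=-(\nabla d+p\nabla d')/r''.$$
In the coordinates $(a,b)$, the vectors $\nabla d=\dot\varphi\cdot(1,p)$ and $\nabla d'=b\ddot\varphi\cdot(1,p)+\dot\varphi\cdot(0,1)$ are independent. Thus every interior parameter is regular.

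Near a regular parameter, we can complete
$$x=p^*(\mathbf z),\qquad y=r^*(\mathbf z)$$
to smooth coordinates $(x,y,\mathbf s)$ with $\mathbf s\in\mathbb R^{n-2}$. A *patch* is a set $K\subset\mathcal U$ that is a closed nondegenerate box in such coordinates. We call its first two sides $I$ and $J$. The coordinate map is bi-Lipschitz on $K$, and countably many patches cover $\mathcal U$. Boxes and cubes in a patch always refer to these coordinates.

Taylor's theorem, uniqueness of the maximizer and compactness give, for all $p\in\mathcal P$,
$$g(p;\mathbf z)\le C(p-p^*(\mathbf z))^2\quad(\mathbf z\in\mathcal Z),\qquad g(p;\mathbf z)\ge c(p-p^*(\mathbf z))^2\quad(\mathbf z\in K).\tag{1}$$

An *exploration round* offers each price in $\bar{\mathbf p}$ once. The *pilot estimate* $\tilde{\mathbf z}\in\mathcal Z$ from $m$ rounds is a parameter whose purchase probabilities are closest, in Euclidean distance, to the observed frequencies. Appendix A proves the following standard bound.

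**Lemma 2.3** (Pilot Estimate). *Uniformly in $\mathbf z\in\mathcal Z$, $m\ge1$ and $u\ge0$, we have $\Pr_{\mathbf z}\{\|\tilde{\mathbf z}-\mathbf z\|\ge u\}\le Ce^{-cmu^2}$.*

We use the policy MLE-CYCLE of Broder and Rusmevichientong as a subroutine. Its $j$th cycle consists of one exploration round and $j$ exploitation periods. By their Theorem 3.6, its regret is at most $C\sqrt T$ uniformly on $\mathcal Z$.

Hausdorff dimension is invariant under bi-Lipschitz maps, and the dimension of a countable union is the supremum of the dimensions. We need four other classical facts.

- **(D1) Covering.** Suppose $A_k$ is covered by $N_k$ cubes of side $h_k\to0$, and $\sum_kN_kh_k^\sigma<\infty$. Then the points in infinitely many $A_k$ form a set of dimension at most $\sigma$. This follows directly from the definition.
- **(D2) Slicing** (Mattila, 1995, Theorem 7.7). Suppose that, under a coordinate projection to $\mathbb R^m$, every fiber of $A$ over some nondegenerate box has dimension at least $\sigma>0$. Then $\dim A\ge m+\sigma$.
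- **(D3) Cantor sets** (Falconer, 2003, Example 4.6). Suppose each closed interval of level $k-1$ contains at least $m_k\ge2$ closed intervals of level $k$, separated by gaps of at least $\gamma_k$, where $\gamma_k$ is strictly decreasing and the lengths tend to zero. Then the limit set has dimension at least $\liminf_k\log(m_1\cdots m_{k-1})/(-\log(m_k\gamma_k))$.
- **(D4) Graphs** (Besicovitch and Ursell, 1937). For $0<\beta<1$, there is a $\beta$-Hölder function on $[0,1]$ whose graph has dimension $2-\beta$.

## 3. Low Regret at All Large Horizons

For a policy $\psi$, define
$$F=\Big\{\mathbf z\in\mathcal U:\ \inf_{\epsilon>0}\liminf_{T\to\infty}\Pr_{\mathbf z}\{\mathrm{Loss}(\mathbf z,T)\le\epsilon\sqrt T\}>0\Big\},$$
$$E_\alpha=\Big\{\mathbf z\in\mathcal U:\ \Pr_{\mathbf z}\Big\{\liminf_{T\to\infty}\frac{\log\mathrm{Loss}(\mathbf z,T)}{\log T}\le\alpha\Big\}>0\Big\}.$$

These sets cover both expected and realized performance. By Markov's inequality and Fatou's lemma, a regular $\mathbf z$ belongs to $F$ if its regret is $o(\sqrt T)$, or if its loss is $o(\sqrt T)$ with positive probability.

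It belongs to $E_\alpha$ if its regret is at most $T^{\alpha+o(1)}$ along a sequence of horizons. Indeed, at each such horizon the loss is at most twice that bound with probability at least $1/2$. This therefore happens infinitely often with probability at least $1/2$.

### 3.1 A Lower Bound

**Theorem 3.1** (Dimension Bound for Sustained Low Regret). *For every policy,*
$$\dim F\le n-\tfrac12,\qquad\text{and}\qquad\dim(F\cap E_\alpha)\le n-1+\alpha\quad\text{for }0\le\alpha<\tfrac12.$$

The proof compares many parameters with one reference parameter $\mathbf w$. Suppose the revenue curve of $\mathbf w$ passes through the peak of the revenue curve of $\mathbf z$. A price history that is good for $\mathbf z$ stays near that peak, so it barely distinguishes $\mathbf z$ from $\mathbf w$. But one history cannot be good for two distant optimal prices. The policy can therefore succeed on only a short list of such prices.

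**Lemma 3.2** (Few Optimal Prices Can Be Served). *For each patch $K$ there is a constant $C_0$ with the following property. Let $T\ge1$, $B>0$ and $\mathbf w\in\mathcal Z$. Let $\mathbf z_1,\dots,\mathbf z_N\in K$ have optimal prices $x_i$ that are pairwise more than $C_0\sqrt{B/T}$ apart. Then every policy satisfies*
$$\sum_{i=1}^N\Pr_{\mathbf z_i}\{\mathrm{Loss}(\mathbf z_i,T)\le B\}^2\le\max_i\exp\Big(C_0T\big(r^*(\mathbf z_i)-r(x_i;\mathbf w)\big)^2+C_0B\|\mathbf z_i-\mathbf w\|^2\Big).$$

For a fixed patch and policy, write
$$G(T,B,\pi)=\{\mathbf z\in K:\Pr_{\mathbf z}\{\mathrm{Loss}(\mathbf z,T)\le B\}\ge\pi\},\qquad 0<\pi\le1.$$

**Lemma 3.3** (One-Scale Bound). *There is a constant $C_1$, depending only on the class and the patch, such that the following holds for $0<B\le\sqrt T$. Suppose $A\subset G(T,B,\pi)$ lies in a box whose $y$-side is at most $T^{-1/2}$ and whose other sides are at most $T^{-1/4}$. Then $p^*(A)$ is covered by at most $C_1\pi^{-2}$ intervals of length $\sqrt{B/T}$.*

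Both lemmas are proved in Appendix A. The number of intervals in Lemma 3.3 does not grow as $B$ decreases, which lets us iterate it across widely spaced scales.

*Proof of Theorem 3.1.* Fix a patch $K$ and $\pi\in(0,1)$. It suffices to treat the set $F_\pi$ of points in $K$ at which the infimum defining $F$ exceeds $\pi$.

Fix $\eta>0$, let $N=\lceil C_1\pi^{-2}\rceil$, and choose an integer $M\ge2$ with $N\le M^{4\eta}$. Taking $\epsilon=M^{-2}$ shows that $F_\pi$ lies in the union, over $j_0\ge1$, of the sets
$$F'=\bigcap_{j\ge j_0}G(M^{4j},M^{2j-2},\pi).$$
Fix one such set, and take $T\ge M^{4j_0}$.

Consider the points of $F'$ whose $(y,\mathbf s)$ coordinates lie in a given cube of side $T^{-1/2}$. Let $X$ be their set of optimal prices. Whenever $j\ge j_0$ and $M^{4j}\le T$, Lemma 3.3 covers the part of $X$ in any interval of length $M^{-j}$ by $N$ intervals of length $M^{-j-1}$.

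Iterate up to the largest such $j$. Since $N^j\le T^\eta$, we cover $X$ by $CT^\eta$ intervals of length at most $T^{-1/4}$. Hence
$$F'\text{ is covered by }CT^{(n-1)/2+\eta}\text{ boxes with }x\text{-side }T^{-1/4}\text{ and other sides }T^{-1/2}.\tag{2}$$
Split each box into $\lceil T^{1/4}\rceil$ cubes and apply (D1) with $T=2^k$. This gives $\dim F'\le n-1/2+2\eta$.

For the second claim, assume $\alpha+\eta<1/2$ and put
$$B_k=2^{(k+1)(\alpha+\eta)},\qquad G_k=G(2^k,B_k,k^{-2}).$$
If $\mathbf z\in E_\alpha$, then with positive probability $\mathrm{Loss}(\mathbf z,2^k)\le B_k$ for infinitely many $k$, by monotonicity of the loss. The Borel–Cantelli lemma therefore gives
$$E_\alpha\cap K\subset\limsup_kG_k.\tag{3}$$
For large $k$, apply Lemma 3.3 to the part of $G_k$ in each box of (2), with $T=2^k$. This covers $F'\cap G_k$ by
$$Ck^4\sqrt{B_k}\,T^{(n-1)/2+\eta}$$
cubes of side $T^{-1/2}$. By (D1), $\dim(F'\cap E_\alpha)\le n-1+\alpha+3\eta$. Take the union over $j_0$, and then let $\eta\to0$. □

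### 3.2 A Matching Upper Bound

In a well-separated family, the parameter is scalar and $dr^*/dz=p^*\partial_zd$ is bounded away from zero. The optimal price is then a Lipschitz function of the optimal revenue. The following weakening of this property is exactly what polynomial rates require.

**Definition 3.4** ($\alpha$-Separated Sets). Let $0<\alpha<1/2$. A nonempty compact set $A\subset\mathcal Z$ is *$\alpha$-separated* if there is a constant $H$ such that, for all $\mathbf z,\mathbf w\in A$,
$$|p^*(\mathbf z)-p^*(\mathbf w)|\le H\Big(|r^*(\mathbf z)-r^*(\mathbf w)|^{1-\alpha}+\|\mathbf z-\mathbf w\|^{(1-\alpha)/\alpha}\Big).\tag{4}$$

**Theorem 3.5** (Characterization). *Let $0<\alpha<1/2$ and $S\subset\mathcal U$. Some policy has regret $O(T^\alpha)$ at every point of $S$ if and only if countably many $\alpha$-separated sets cover $S$.*

**Theorem 3.6** (Sharpness of Theorem 3.1).

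*(a) For $0<\alpha<1/2$, some policy has regret $O(T^\alpha)$ uniformly on a compact subset of $\mathcal U$ of dimension $n-1+\alpha$.*

*(b) Some policy has regret $o(\sqrt T)$ at every point of a compact subset of $\mathcal U$ of dimension $n-1/2$.*

*In both cases the policy has regret $O(\sqrt T)$ at each fixed $\mathbf z\in\mathcal Z$.*

The policy behind both theorems first decides which set in a list contains the parameter. It then combines a rough pilot estimate with an accurate revenue measurement from the preceding cycle.

> **Policy DECODE**
>
> **Inputs:** A finite or countable list of $\alpha_i$-separated sets $A_i$.
>
> **Initialization:** Set $u_0=p_{\min}$ and $\hat R_0=0$.
>
> **Description:** For each cycle $j=1,2,\dots$:
>
> - *Screening.* Form a pilot estimate from $j^4$ new rounds. Select the least $i\le j$ such that $A_i$ is within distance $1/j$ of it. If there is none, run MLE-CYCLE afresh for $2^j$ periods, set $u_j=p_{\min}$ and $\hat R_j=0$, and end the cycle.
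> - *Exploration.* Form a pilot estimate $\tilde{\mathbf z}_j$ from $\lceil2^{\alpha_ij}\rceil$ new rounds. Choose $\hat{\mathbf z}_j\in A_i$ to minimize
> $$W_j(\mathbf w)=2^{j/2}|r(u_{j-1};\mathbf w)-\hat R_{j-1}|+2^{\alpha_ij/2}\|\mathbf w-\tilde{\mathbf z}_j\|.$$
> - *Exploitation.* Offer $u_j=p^*(\hat{\mathbf z}_j)$ for $2^j$ periods. Let $\hat R_j$ be the average revenue in those periods.

**Lemma 3.7** (Regret of DECODE). *Under Assumptions 1 and 2, DECODE has regret $O(T^{\alpha_i})$ at $\mathbf z$ if $A_i$ is the first listed set containing $\mathbf z$. The bound is uniform on $A_1$. At each point outside the closure of $\bigcup_iA_i$, its regret is $O(\sqrt T)$.*

The proof is in Appendix B.

*Proof of Theorem 3.5.* Sufficiency is Lemma 3.7. For necessity, $S$ is covered by the sets
$$A=\{\mathbf z\in K:\mathrm{Regret}(\mathbf z,T)\le mT^\alpha\text{ for all }T\},$$
where $m$ is a positive integer and $K$ ranges over countably many patches. Each $A$ is compact, because regret at a fixed horizon is continuous in $\mathbf z$.

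Take $\mathbf z,\mathbf w\in A$. Let $\Delta$, $\rho$ and $\delta$ be the distances between their optimal prices, their optimal revenues and the parameters themselves. We may assume $\Delta>0$.

Let $T$ be the least positive integer with $C_0\sqrt{10mT^{\alpha-1}}<\Delta$, and put $B=10mT^\alpha$. Then $T\le C\Delta^{-2/(1-\alpha)}$. Both parameters have loss at most $B$ with probability at least $0.9$. Since $2(0.9)^2>1$, Lemma 3.2 with reference $\mathbf w$, together with (1), gives
$$T(\rho+C\Delta^2)^2+B\delta^2\ge c.$$
Hence
$$\rho+C\Delta^2\ge c\Delta^{1/(1-\alpha)}\qquad\text{or}\qquad\delta\ge c\Delta^{\alpha/(1-\alpha)}.$$
Because $1/(1-\alpha)<2$, we can absorb $C\Delta^2$ when $\Delta$ is below some constant $\Delta_0$, and (4) follows. If $\Delta\ge\Delta_0$, then $\delta\ge\Delta_0/L$, so (4) holds after enlarging $H$. □

*Proof of Theorem 3.6.* (a) Fix a patch. By (D4) and affine rescaling, there is a $(1-\alpha)$-Hölder function $h:J\to I$ whose graph has dimension $1+\alpha$. The set
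$$A=\{(x,y,\mathbf s)\in K:x=h(y)\}$$
is $\alpha$-separated. Its dimension is at least $n-1+\alpha$, directly if $n=2$ and by (D2) otherwise. Apply Lemma 3.7 to the list consisting of $A$. Theorem 3.1 shows that the dimension is no larger.

(b) Carry out (a) with exponents $\alpha_i\uparrow1/2$, in patches shrinking to a point $\mathbf z_0\in\mathcal U$. Add the set $\{\mathbf z_0\}$ to the list, with any exponent. The union is compact and has dimension $n-1/2$. Lemma 3.7 gives both regret claims. □

**Remark 3.8** (The Original Hard Family). The $\sqrt T$ lower bound of Broder and Rusmevichientong uses $d(p;z)=1/2+z-zp$ with $z\in[1/3,1]$. Here $r^*(z)=(1+2z)^2/(16z)$, whose derivative vanishes only at $1/2$. The point $1/2$, and each closed interval avoiding it, is $\alpha$-separated for every $\alpha\in(0,1/2)$. Lemma 3.7 thus gives a policy with regret $O(T^\alpha)$ at every fixed $z$. The hard parameter in that theorem must be allowed to depend on $T$.

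## 4. Low Regret at Infinitely Many Horizons

We now ask for low regret only along a sequence of horizons. The seller may then spend order $\sqrt t$ on exploration at other times $t$. This doubles the excess dimension from $\alpha$ to $2\alpha$.

### 4.1 A Lower Bound

**Theorem 4.1** (Dimension Bound for Intermittent Low Regret). *For every policy and $0\le\alpha\le1/2$, we have $\dim E_\alpha\le n-1+2\alpha$.*

We can no longer iterate across horizons. Instead, we apply Lemma 3.2 to cells that follow the curved graph of a reference revenue function. These cells can be much wider than the boxes of Lemma 3.3. The result is the following finite-horizon estimate, proved in Appendix C.

**Lemma 4.2** (Covering the Low-Regret Parameters). *For $1\le B\le T$, the set $G(T,B,\pi)$ is covered by at most*
$$C\pi^{-2}B\,T^{(n-1)/2}$$
*cubes of side $T^{-1/2}$. In particular, its Lebesgue measure is at most $C\pi^{-2}B/\sqrt T$. The constants depend only on the class and the patch.*

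*Proof of Theorem 4.1.* Fix a patch and $\eta\in(0,1/2)$. The argument for (3) applies unchanged. For large $k$, Lemma 4.2 covers $G_k$ by $Ck^42^{k(\alpha+\eta+(n-1)/2)}$ cubes of side $2^{-k/2}$. By (D1), $\dim(E_\alpha\cap K)\le n-1+2\alpha+2\eta$. Let $\eta\to0$. □

### 4.2 A Matching Upper Bound

**Theorem 4.3** (Sharpness of Theorem 4.1). *Let $0<\alpha<1/2$. There are a compact set $S\subset\mathcal U$ of dimension $n-1+2\alpha$, horizons $T_k\to\infty$, and a policy such that*
$$\sup_{\mathbf z\in S}\mathrm{Regret}(\mathbf z,T_k)\le CT_k^\alpha(\log T_k)^4\quad\text{for all }k.$$
*The policy has regret $O(\sqrt T)$ at each fixed $\mathbf z\in\mathcal Z$.*

The $o(\sqrt T)$ requirement behind the bound $n-1+\alpha$ in Theorem 3.1 therefore cannot be relaxed to $O(\sqrt T)$.

Fix a patch and a sufficiently large integer $T_1$. Put $T_{k+1}=2^{T_k}$ and $b_k=T_k^{\alpha/2}$, and define
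$$S=\bigcap_{k\ge1}\Big\{(x,y,\mathbf s)\in K:\ \mathrm{dist}\big(y-x/b_k,\ b_k^{-2}\mathbb Z\big)\le T_k^{-1/2}\Big\}.$$
At each scale, $S$ lies in a family of thin tilted stripes. The policy identifies the stripe containing the parameter, and then uses the tilt to convert revenue measurements into prices.

> **Policy STRIPE**
>
> **Description:** Stage $k$ uses only new observations and is stopped after exactly $T_k$ periods. Within the stage, write $b=b_k$, $\ell=\log T_k$, and
> $$m=\lceil b^2\ell^4\rceil,\qquad N_i=2^i\lceil b^4\ell^4\rceil,\qquad\epsilon_i=\ell/\sqrt{N_i}.$$
>
> - *Exploration.* Run $m$ cycles of MLE-CYCLE, and form a pilot estimate $\tilde{\mathbf z}$ from their exploration rounds. If $\mathrm{dist}(\tilde{\mathbf z},S)>b\epsilon_0$, continue MLE-CYCLE for the rest of the stage.
> - *Decoding.* Otherwise, set $u_0=p^*(\tilde{\mathbf z})$. In block $i=0,1,\dots$, offer $u_i$ for $N_i$ periods and record the average revenue $\hat R_i$. After block $0$, let $q$ be a point of $b^{-2}\mathbb Z$ nearest to $\hat R_0-u_0/b$. After each block $i$, let $u_{i+1}$ be the projection of $b(\hat R_i-q)$ onto $\mathcal P$.

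**Lemma 4.4** (Regret within a Stage). *The regret in the first $t$ periods of a stage is at most $C\min\{\sqrt t,m\}$ uniformly on $S$. For $\mathbf z\notin S$, it is at most $C_{\mathbf z}\sqrt t$. The constants do not depend on the stage.*

The proof is in Appendix D.

*Proof of Theorem 4.3.* Both regret claims follow by summing Lemma 4.4 over the rapidly growing stages.

For the dimension, fix $(x,\mathbf s)$. The $k$th condition defining $S$ restricts $y$ to intervals of length $2T_k^{-1/2}$ with centers spaced $T_k^{-\alpha}$ apart. If $T_1$ is large, their gaps are at least $\gamma_k=T_k^{-\alpha}/2$, and $J$ contains two intervals of level $1$. For $k\ge2$, each interval of level $k-1$ contains at least
$$m_k=\lfloor T_{k-1}^{-1/2}T_k^\alpha\rfloor\ge2$$
intervals of level $k$.

We have $\log m_{k-1}\sim\alpha\log T_{k-1}$ and $-\log(m_k\gamma_k)\sim\frac12\log T_{k-1}$. By (D3), every fiber has dimension at least $2\alpha$. Thus $\dim S\ge n-1+2\alpha$ by (D2), and Theorem 4.1 gives equality. □

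## 5. Regret at Most Parameters

We turn to lower bounds that hold at one parameter and at every large horizon.

### 5.1 A Set of Full Dimension

**Theorem 5.1** (Fixed-Parameter Lower Bound). *For every policy and every nonempty open $V\subset\mathcal U$,*
$$\dim\Big\{\mathbf z\in V:\liminf_{T\to\infty}\mathrm{Regret}(\mathbf z,T)/\sqrt T>0\Big\}=n.$$

*Proof.* Choose a patch in $V$ and fix $(y,\mathbf s)$. Let $N=\lceil4C_1\rceil$, take an integer $M\ge3N+4$, and put $m=\lfloor(M-3N)/2\rfloor$. Start with a closed interval of length $M^{-j_0}$ in $I$, where $j_0\ge1$.

Given an interval of length $M^{-j}$, divide it into $M$ equal closed parts. By Lemma 3.3, at most $3N$ parts contain an $x$ with
$$(x,y,\mathbf s)\in G(M^{4j},M^{2j-2},1/2).$$
Keep $m$ pairwise nonadjacent parts among the others, and repeat. By (D3), the limit set has dimension at least $\log m/\log M$.

At each of its points, $\mathrm{Regret}(\mathbf z,M^{4j})\ge M^{2j-2}/2$ for all $j\ge j_0$. By monotonicity,
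$$\mathrm{Regret}(\mathbf z,T)\ge\frac{\sqrt T}{2M^4}\qquad\text{for all }T\ge M^{4j_0}.$$
Apply (D2) and let $M\to\infty$. □

### 5.2 Almost Every Parameter

The set in Theorem 5.1 can be Lebesgue null. An almost-everywhere bound must give up one logarithm.

**Theorem 5.2** (Almost-Everywhere Bounds).

*(a) For every policy, every $\gamma>1$ and almost every $\mathbf z\in\mathcal U$, we have $\mathrm{Regret}(\mathbf z,T)\ge\sqrt T/(\log T)^\gamma$ for all large $T$.*

*(b) There is a policy such that, for almost every $\mathbf z\in\mathcal U$,*
$$\mathrm{Regret}(\mathbf z,T)\le C\sqrt T\,\frac{(\log\log T)^3}{\log T}\quad\text{for infinitely many }T.$$

*Proof.* (a) Fix a patch. If the bound fails at some $T\in[2^k,2^{k+1})$, Markov's inequality places $\mathbf z$ in $G(2^k,C2^{k/2}k^{-\gamma},1/2)$. For large $k$, this set has measure at most $Ck^{-\gamma}$ by Lemma 4.2. Apply the Borel–Cantelli lemma.

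(b) For $k\ge4$, put
$$T_k=(k!)^4,\qquad m_k=\lceil\sqrt{T_k}/k\rceil,\qquad\sigma_k=\frac{\log k}{\sqrt{m_k}},\qquad\Gamma_k=\sigma_k(\theta_k+\mathbb Z),$$
with shifts $\theta_k$ chosen below. Stage $k$ is stopped after $T_k$ periods. It runs $m_k$ fresh cycles of MLE-CYCLE, at regret at most $Cm_k$, and forms a pilot estimate $\tilde{\mathbf z}$. It then offers the projection $u$ onto $\mathcal P$ of a point of $\Gamma_k$ nearest to $p^*(\tilde{\mathbf z})$.

Let $x=p^*(\mathbf z)$ and $D=|p^*(\tilde{\mathbf z})-x|$. We always have $|u-x|\le D+\sigma_k/2$. By Lemma 2.3 and (1), the regret of stage $k$ is at most
$$C(m_k+T_k\sigma_k^2)\le Ck\sqrt{T_k}\log^2k.$$
Since $\sqrt{T_{k-1}}=\sqrt{T_k}/k^2$, the stages before $k$ contribute at most $C\sqrt{T_k}(\log^2k)/k$ in total.

Call $k$ *favorable* for $x$ if $\mathrm{dist}(x,\Gamma_k)\le\sigma_k/k$. For such $k$, we have $|u-x|\le\sigma_k/k$ when $D<\sigma_k/4$, and $|u-x|\le3D$ otherwise. Lemma 2.3 and the Cauchy–Schwarz inequality give
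$$\mathbb E_{\mathbf z}(u-x)^2\le\frac{\sigma_k^2}{k^2}+\frac C{m_k}e^{-c\log^2k}\le\frac{C\sigma_k^2}{k^2}.$$
Thus $\mathrm{Regret}(\mathbf z,T_k)\le C\sqrt{T_k}(\log^2k)/k$. This implies the stated bound, because $k\le\log T_k\le4k\log k$.

If the shifts are independent and uniform on $[0,1]$, then for each $x$ the indices are favorable independently, with probabilities $2/k$. Almost surely, infinitely many are favorable. By Fubini's theorem, one deterministic sequence of shifts works for almost every $x$. Since $x$ is a coordinate on each patch, it works for almost every $\mathbf z\in\mathcal U$. □

## 6. Conclusion

Among regular parameters, the $\sqrt T$ rate can be improved on a set of dimension $n-1/2$ and on no set of larger dimension. A polynomial improvement is possible exactly on sets covered by countably many separated pieces, where separation is a Hölder weakening of the well-separated condition.

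Our policies are designed to establish sharpness, and their $O(\sqrt T)$ guarantees on all of $\mathcal Z$ are pointwise rather than uniform. We have not determined the iterated-logarithm factors in Theorem 5.2. Another open direction is pricing several products, where one optimal revenue would have to encode several optimal prices.

## References

Antos, A., G. Lugosi. 1998. Strong minimax lower bounds for learning. *Machine Learning* **30** 31–56.

Barron, A., N. Hengartner. 1998. Information theory and superefficiency. *Annals of Statistics* **26**(5) 1800–1825.

Besicovitch, A. S., H. D. Ursell. 1937. Sets of fractional dimensions (V): On dimensional numbers of some continuous curves. *Journal of the London Mathematical Society* **12** 18–25.

Bousquet, O., S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. 2021. A theory of universal learning. *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

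Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Operations Research* **60**(4) 965–980. Results are numbered here as in the manuscript of September 3, 2010.

Bugeaud, Y. 2004. *Approximation by Algebraic Numbers*. Cambridge University Press.

Chai, J., Y. Duan, J. Fan, K. Wang. 2024. Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.

Cover, T. 1973. On determining the irrationality of the mean of a random variable. *Annals of Statistics* **1**(5) 862–871.

Dai, Y., T. Lin, A. Slivkins. 2026. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345.

Falconer, K. 2003. *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed. Wiley.

Keskin, N. B., A. Zeevi. 2014. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* **62**(5) 1142–1167.

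Kleinberg, R., T. Leighton. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science* 594–605.

Le Cam, L. 1953. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* **1** 277–330.

Mattila, P. 1995. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Rissanen, J. 1984. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* **30**(4) 629–636.

Vovk, V. 2009. Superefficiency from the vantage point of computability. *Statistical Science* **24**(1) 73–86.

## A. Proofs from Sections 2 and 3.1

### A.1 Proof of Lemma 2.3

Let $\mathbf d(\mathbf z)$ be the vector of purchase probabilities at $\bar{\mathbf p}$. By Assumptions 1 and 2, this map is injective and the least singular value of its derivative is bounded away from zero. Hence
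$$\|\mathbf d(\mathbf z)-\mathbf d(\mathbf w)\|\ge c\|\mathbf z-\mathbf w\|,$$
by Taylor's theorem for nearby pairs and by compactness for the others. If $\bar{\mathbf Y}$ is the vector of observed frequencies, then $\|\mathbf d(\tilde{\mathbf z})-\mathbf d(\mathbf z)\|\le2\|\bar{\mathbf Y}-\mathbf d(\mathbf z)\|$. Hoeffding's inequality completes the proof. □

### A.2 Proof of Lemma 3.2

Let $\Omega_i$ be the set of histories, including the seed, on which $\mathrm{Loss}(\mathbf z_i,T)\le B$. On $\Omega_i$, (1) gives
$$\sum_{t\le T}(P_t-x_i)^2\le B/c.$$
The average price is therefore within $\sqrt{B/(cT)}$ of $x_i$. For $C_0\ge2/\sqrt c$, the events $\Omega_i$ are disjoint.

Fix $i$. Let $\lambda_t$ be the conditional likelihood ratio of the period-$t$ response under $\mathbf z_i$ relative to $\mathbf w$, and let $\Lambda=\prod_{t\le T}\lambda_t$. Then
$$\mathbb E_{\mathbf w}[\lambda_t^2\mid\text{past}]=1+\chi_t,\qquad\chi_t=\frac{(d(P_t;\mathbf z_i)-d(P_t;\mathbf w))^2}{d(P_t;\mathbf w)(1-d(P_t;\mathbf w))}.$$
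Since $\chi_t$ is determined by the past, $\Lambda^2/\prod_{t\le T}(1+\chi_t)$ has mean one under $\mathbf w$.

The mixed derivatives of $d$ are bounded, and $x_i$ is bounded away from zero on $K$. Thus
$$|d(p;\mathbf z_i)-d(p;\mathbf w)|\le C|r^*(\mathbf z_i)-r(x_i;\mathbf w)|+C\|\mathbf z_i-\mathbf w\|\,|p-x_i|.$$
For $C_0$ large enough, it follows that on $\Omega_i$
$$\sum_{t\le T}\chi_t\le D_i:=C_0T\big(r^*(\mathbf z_i)-r(x_i;\mathbf w)\big)^2+C_0B\|\mathbf z_i-\mathbf w\|^2.$$
Consequently $\mathbb E_{\mathbf w}[\Lambda^2\mathbf 1_{\Omega_i}]\le e^{D_i}$. By the Cauchy–Schwarz inequality,
$$\Pr_{\mathbf z_i}(\Omega_i)^2=\big(\mathbb E_{\mathbf w}[\Lambda\mathbf 1_{\Omega_i}]\big)^2\le e^{D_i}\Pr_{\mathbf w}(\Omega_i).$$
Sum over the disjoint events. □

### A.3 Proof of Lemma 3.3

Assume $A$ is nonempty and choose $\mathbf w\in A$. For every $\mathbf z\in A$, we have $B\|\mathbf z-\mathbf w\|^2\le C$ and
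$$|r^*(\mathbf z)-r(p^*(\mathbf z);\mathbf w)|\le|r^*(\mathbf z)-r^*(\mathbf w)|+g(p^*(\mathbf z);\mathbf w)\le CT^{-1/2}.$$
By Lemma 3.2, a subset of $p^*(A)$ with pairwise distances exceeding $C_0\sqrt{B/T}$ has at most $C\pi^{-2}$ points. Intervals of that radius around a maximal such subset cover $p^*(A)$. Divide each into $\lceil2C_0\rceil$ equal parts. □

## B. Proof of Lemma 3.7

Let $A_i$ be the first set containing $\mathbf z$, and write $\alpha=\alpha_i$. Let $\Omega_j$ be the event that cycles $j-1$ and $j$ both select $i$. The earlier sets are at positive distance from $\mathbf z$, so Lemma 2.3 gives
$$\Pr_{\mathbf z}(\Omega_j^c)\le Ce^{-cj^2}.\tag{5}$$
For a given $i$, this is the only step whose constant depends on $\mathbf z$, and that dependence is absent when $i=1$.

Put $\xi_j=W_j(\mathbf z)$ on $\Omega_j$ and $\xi_j=0$ elsewhere. Apply Hoeffding's inequality and Lemma 2.3 conditionally at the start of the respective sampling phases. They give $\sup_j\mathbb E_{\mathbf z}\xi_j^q<\infty$ for every $q\ge1$.

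On $\Omega_j$, the inequality $W_j(\hat{\mathbf z}_j)\le\xi_j$ implies
$$|r(u_{j-1};\hat{\mathbf z}_j)-r(u_{j-1};\mathbf z)|\le2\xi_j2^{-j/2},\qquad\|\hat{\mathbf z}_j-\mathbf z\|\le2\xi_j2^{-\alpha j/2}.\tag{6}$$
Let $e_j=|u_j-p^*(\mathbf z)|$. By (1), both $g(u_{j-1};\mathbf z)$ and $g(u_{j-1};\hat{\mathbf z}_j)$ are at most $C(e_{j-1}^2+e_j^2)$. Hence
$$|r^*(\hat{\mathbf z}_j)-r^*(\mathbf z)|\le2\xi_j2^{-j/2}+C(e_{j-1}^2+e_j^2).$$
Substituting in (4), we obtain on $\Omega_j$
$$e_j\le C\big(\xi_j^{1-\alpha}+\xi_j^{(1-\alpha)/\alpha}\big)2^{-(1-\alpha)j/2}+C\big(e_{j-1}^{2(1-\alpha)}+e_j^{2(1-\alpha)}\big).\tag{7}$$

Call $\gamma>0$ *admissible* if $\sup_j\mathbb E_{\mathbf z}(2^{\gamma j}e_j)^q<\infty$ for every $q\ge1$. Since $e_j$ is bounded, (5) shows that the events $\Omega_j^c$ do not affect admissibility.

By (6) and Lipschitz continuity, $\alpha/2$ is admissible. By (7), if $\gamma$ is admissible, then so is
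$$\min\{(1-\alpha)/2,\ 2(1-\alpha)\gamma\}.$$
Because $2(1-\alpha)>1$, finitely many repetitions show that $(1-\alpha)/2$ is admissible.

Cycle $j$ lasts between $2^j$ and $C2^j$ periods. Its regret is therefore at most
$$C\big(j^4+2^{\alpha j}+2^j\mathbb E_{\mathbf z}e_j^2+2^je^{-cj^2}\big)\le C2^{\alpha j}.$$
Summing over $j\le1+\log_2T$ gives $O(T^\alpha)$.

Finally, suppose $\mathbf z$ is outside the closure of the union. Cycle $j$ then selects a set with probability at most $C_{\mathbf z}e^{-cj^2}$, and otherwise runs MLE-CYCLE. Its regret is $O(2^{j/2})$, and the total is $O(\sqrt T)$. □

## C. Proof of Lemma 4.2

Put $h=T^{-1/2}$ and $\delta=\delta_0B^{-1/2}$, where $\delta_0$ is a small constant depending on the patch. Note that $\delta\ge\delta_0h$.

*Reference parameters.* Choose a $\delta$-net in $K$ with at most $C\delta^{-n}$ points. For a net point $\mathbf v$, let $\mathbf e$ be the unit vector in the direction of $\nabla r^*(\mathbf v)$. For $\mathbf z\in K$ within $\delta$ of $\mathbf v$, consider
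$$f(a)=r(p^*(\mathbf z);\mathbf v+a\mathbf e)-r^*(\mathbf z).$$
We have $|f(0)|\le C_2\delta$ for a constant $C_2$. By the envelope identity,
$$\frac{df}{da}=\|\nabla r^*(\mathbf v)\|+O(\delta+|a|),$$
uniformly on the patch.

Let $c_1=\min_K\|\nabla r^*\|>0$ and $C_3=2C_2/c_1$. For small $\delta_0$, the segment $|a|\le C_3\delta$ lies in $\mathcal Z$, and $df/da\ge c_1/2$ on it. Thus $f$ has a zero on this segment. Rounding that zero toward the origin to a multiple of $h$ leaves $|f|\le Ch$.

Take as references all points $\mathbf v+a\mathbf e$ with $a\in h\mathbb Z$ and $|a|\le C_3\delta$. There are at most $C\delta^{1-n}/h$ references $\mathbf w$, and $K$ is covered by their cells
$$K_{\mathbf w}=\{\mathbf z\in K:\|\mathbf z-\mathbf w\|\le C\delta,\ |r^*(\mathbf z)-r(p^*(\mathbf z);\mathbf w)|\le Ch\}.$$

*Covering one cell.* On $K_{\mathbf w}$, the exponent in Lemma 3.2 is bounded by a constant. As in Appendix A.3, we can split $G(T,B,\pi)\cap K_{\mathbf w}$ into at most $C\pi^{-2}$ pieces, on each of which $x$ varies by at most $h\sqrt B$.

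All optimal prices in the cell lie within $C\delta$ of $p^*(\mathbf w)$, and $|r'(\cdot\,;\mathbf w)|\le C\delta$ on that interval. On each piece, $y$ therefore varies by at most $Ch+C\delta h\sqrt B\le Ch$. The remaining coordinates vary by at most $C\delta$. Each piece is thus covered by $C\sqrt B(\delta/h)^{n-2}$ cubes of side $h$.

The total number of cubes is at most
$$C\,\frac{\delta^{1-n}}h\cdot\pi^{-2}\cdot\sqrt B\,(\delta/h)^{n-2}\le C\pi^{-2}Bh^{1-n}.$$
Multiplying by $Ch^n$ gives the measure bound. □

## D. Proof of Lemma 4.4

Write $T=T_k$, and first let $\mathbf z=(x,y,\mathbf s)\in S$. Consider the event that
$$\|\tilde{\mathbf z}-\mathbf z\|\le b\epsilon_0\qquad\text{and}\qquad|\hat R_i-r(u_i;\mathbf z)|\le\epsilon_i\ \text{ for every completed block }i.$$
There are at most $C\ell$ blocks, and $mb^2\epsilon_0^2\ge\ell^2/2$. By Lemma 2.3 and Hoeffding's inequality, the event fails with probability at most $C\ell e^{-c\ell^2}$. Its failure contributes at most $CT\ell e^{-c\ell^2}\le C$ to the regret.

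On this event the policy proceeds to decoding. We show by induction that
$$|u_i-x|\le ab\epsilon_i,\qquad a=\max\{L,5\}.\tag{8}$$
The case $i=0$ follows from Lipschitz continuity. Suppose (8) holds for a completed block $i$. Then $T^{-1/2}\le\epsilon_i$ and $b^2\epsilon_i\le1/\ell$. For large $T_1$, (1) gives
$$|\hat R_i-y|\le\epsilon_i+Ca^2b^2\epsilon_i^2\le2\epsilon_i.$$

Choose $q^*\in b^{-2}\mathbb Z$ with $|y-x/b-q^*|\le T^{-1/2}$. The bounds for block $0$ give
$$|\hat R_0-u_0/b-q^*|\le(a+3)\epsilon_0<b^{-2}/2,$$
again for large $T_1$. Hence $q=q^*$, and
$$|u_{i+1}-x|\le b\big(|\hat R_i-y|+|y-x/b-q^*|\big)\le3b\epsilon_i\le5b\epsilon_{i+1}.$$
This proves (8).

Each block therefore has loss at most $CN_ib^2\epsilon_i^2=Cb^2\ell^2$, and all blocks together have loss at most $Cm$. The first $m$ cycles of MLE-CYCLE last between $m^2/2$ and $Cm^2$ periods, and their regret after $t$ periods is at most $C\sqrt t$. Combining these facts gives the bound $C\min\{\sqrt t,m\}$.

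Now let $\mathbf z\notin S$. The stage agrees with MLE-CYCLE unless decoding starts. In all but finitely many stages, decoding requires $\|\tilde{\mathbf z}-\mathbf z\|\ge\mathrm{dist}(\mathbf z,S)/2$. This has probability at most $Ce^{-c_{\mathbf z}m}$, and $Te^{-c_{\mathbf z}m}$ is bounded over the stages. Absorbing the finitely many other stages into the constant gives the bound $C_{\mathbf z}\sqrt t$. □
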